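\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\begin{frontmatter}

\title{Random sampling: Billiard Walk with rough walls\\ in convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Billiard Walk was designed to leave corners quickly, but near a corner one specular trajectory may need arbitrarily many reflections. We randomize the normal velocity at every reflection and count calls to a boundary oracle that returns normals. In a convex body in $\R^n$ with diameter $D$ and inradius $r$, the new walk is $\varepsilon$-close to uniform after $O(n(D/r)\log(nD/r\varepsilon)+(D/r)^2)$ expected calls. This holds for every starting point, however close to the boundary. For a body in isotropic position, two runs of the walk produce a sample in $O(n^{9/8}\log^2(n/\varepsilon))$ expected calls, with no warm start.
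\end{abstract}

\end{frontmatter}

\section{Introduction}

Uniform samples from a convex body $Q\subset\R^n$ are needed in volume computation, optimization and control. The standard tool is Hit-and-Run (HR). Let $Q$ have diameter $D$ and contain a ball of radius $r$. From a point at distance $d$ from the boundary, HR comes within $\varepsilon$ of the uniform distribution in $O(n^3(D/r)^2\log(D/d\varepsilon))$ steps \cite{LV}. The bound blows up in a corner, and HR does get stuck there.

Gryazina and Polyak \cite{GP} proposed the Billiard Walk (BW), which follows a billiard trajectory of exponentially distributed length. They observed that a trajectory leaves the orthant after at most $n$ reflections from any point. In their experiments BW beat HR for the same number of calls to the boundary oracle. Their work raises two questions. Can a billiard leave every corner of every convex body at a cost that does not depend on the starting point? And how many calls does the first sample take?

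The time a billiard needs is now fairly well understood. Eberle and L\"orler \cite{EL} proved that billiards with velocity refreshment relax at the ballistic rate in convex domains. Liu, Peng, Stepin and Tang \cite{LPST} used this to sample a near-isotropic body with $\widetilde O(n^2)$ membership queries from a warm start, that is, from a density bounded by a constant times the uniform one. Ballistic decay of relative entropy for smooth convex potentials was found by Lu \cite{Lu} and established for randomized Hamiltonian Monte Carlo in \cite{MW,MSWW}.

The cost, however, is the number of reflections. In \cite{LPST} it is controlled through stationarity, which requires the warm start. Bounds valid for all trajectories depend on the detailed geometry of the corner \cite{Sinai}. For a cold start in isotropic position, the best earlier bound we know of is $\widetilde O(n^{5/2})$ membership queries, due to Kook and Vempala \cite{KV}. They note that this may be the best possible.

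We change the reflection law. The tangential velocity is kept, and the normal velocity is drawn afresh from its equilibrium distribution. This is a limiting case of the Cercignani--Lampis model of a gas at a wall \cite{CL}. Stochastic billiards \cite{DV}, in contrast, forget the whole direction. Keeping the tangential part preserves ballistic mixing. Redrawing the normal part makes every reflection transfer a definite amount of momentum, so reflections can be counted far from equilibrium. We prove two results for convex $Q$.

\begin{itemize}
\item From \emph{every} point of $Q$, the walk needs $\widetilde O(nD/r+(D/r)^2)$ calls on average (Theorem~1). The bound involves neither the distance to the boundary, nor the number of facets, nor curvature.
\item In isotropic position a sample costs $\widetilde O(n^{9/8})$ calls, with no warm start (Theorem~2). If the position is isotropic only up to a factor 2, the cost is $\widetilde O(n^{7/6})$.
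\end{itemize}

As in \cite{GP}, the oracle returns the first boundary point on a ray and the normal there. This is more than a membership oracle gives, although for a polytope given by inequalities the two cost the same. The theorems concern the modified walk. Subsection~4.2 shows that the cost bound of Theorem~1 fails for specular reflection, already in the plane.

Several ideas are borrowed. The entropy estimate in Lemma~3 is a billiard form of the transport argument of \cite{Lu,MW,MSWW}. The sign of a transport map at a wall was also used by Wang \cite{Wang} for order polytopes. Our count of reflections is a relative of the perceptron bound \cite{Nov}. Conditioning on a noisy copy of the sample, used in Theorem~2, is the idea of the proximal sampler \cite{LST}.

Section~2 gives the algorithms and the proofs. Section~3 discusses the parameters and the oracle. Section~4 treats some test sets, and Section~5 mentions applications.

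\section{Algorithm}

Let $Q\subset\R^n$, $n\ge2$, be open, bounded and convex. Assume it has diameter at most $D$ and contains a ball of radius $r$. The boundary need not be smooth. A call to the \emph{Boundary Oracle} (BO) returns the point where a given ray leaves $Q$ and an internal unit normal $s$ there. Arithmetic is exact.

\medskip
{\bf One step with parameters $(\tau,\alpha)$, from a point $x$.}
\begin{enumerate}
\item Draw a time $T$, exponential with mean $\tau$, and a velocity $v\sim N(0,I)$.
\item Move from $x$ with velocity $v$. On meeting the boundary, put $\Pi=I-ss^T$ and change the velocity as
\begin{equation}\label{refl}
v\ \to\ \sqrt{1-\alpha^2}\,\Pi v+\alpha\Pi g+zs .
\end{equation}
Here $g\sim N(0,I)$, and $z$ has the Rayleigh density $ze^{-z^2/2}$ on $(0,\infty)$. Both are drawn independently at each reflection.
\item Return the position at time $T$.
\end{enumerate}

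{\bf Rough Billiard Walk (RBW).} From $x^0\in Q$, obtain $x^1$ by a short step with parameters
$$\tau_0=r/8,\qquad \alpha_0=\min\{r/(2D),\,n^{-1/2}\}.$$
Obtain $x^2,x^3,\dots$ by long steps with parameters $(\tau,0)$.
\medskip

A step with $N$ reflections makes $N+1$ calls. We write $\lambda$ for the uniform distribution on $Q$ and $\gamma=N(0,I)$. Relative entropy is $H(\rho|\mu)$, and $H(\rho)=H(\rho|\lambda)$. The quadratic Wasserstein distance is $W$. The letters $C,c$ denote positive absolute constants.

Let $\Lambda$ be the least number such that
$$W(\rho,\lambda)^2\le\Lambda^2H(\rho)\quad\text{for all }\rho .$$
Let $C_P$ be the Poincar\'e constant of $\lambda$ and $\Sigma$ its covariance. We use the bounds $C_P\le D^2$ \cite{PW} and $C_P\le C\|\Sigma\|\log n$ \cite{Kl}. We also use the Gibbs inequality
\begin{equation}\label{gibbs}
\int F\,d\rho\le H(\rho|\mu)+\log\int e^F d\mu .
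\end{equation}

\subsection{An arbitrary starting point}

\begin{theorem}
Let $Q$ be as above, $\tau\ge\max\{\Lambda,r\}$ and $0<\varepsilon<1/2$. There is $m=O(\log(n/\varepsilon)+\log\log(2D/r))$ such that, for every $x^0\in Q$, the law of the RBW point $x^m$ is within $\varepsilon$ of $\lambda$ in total variation. The expected number of BO calls is at most
$$C\left(\frac{n\tau}{r}\log\frac{nD}{r\varepsilon}+\frac{D^2}{r^2}\right).$$
Moreover $\Lambda^2\le CD\sqrt{C_P}$, so $\tau=CD$ is always admissible.
\end{theorem}

For the proof, put the origin at the center of the inscribed ball. Then $|x|\le D$ in $Q$, and $(x,s)\le-r$ on $\partial Q$. A boundary point is \emph{smooth} if it has only one supporting hyperplane. The other boundary points have zero surface measure. We stop a trajectory that meets one of them; this will have probability zero in all our uses.

Let $t_1<t_2<\cdots$ be the reflection times of the trajectory continued beyond $T$. Put $t_0=0$, and $t_j=\infty$ if there is no $j$th reflection.

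\begin{lemma}
Let $0\le\alpha\le\alpha_0$. For every initial position and velocity, $t_j\to\infty$ almost surely. From every $x^0\in Q$, the short step is almost surely well defined, and
$$\E N\le n+8D^2/r^2,\qquad H(\mathrm{law\ of\ }x^1)\le Cn\log(nD/r).$$
\end{lemma}

\textit{Proof.} Consider
$$\Psi(x,v)=(x,v)+\frac r4|v|^2+\frac{2D^2}{r}\ \ge\ \frac r8|v|^2 .$$
Between reflections $\dot\Psi=|v|^2\le\Psi/\tau_0$, so $e^{-t/\tau_0}\Psi$ does not increase.

At a reflection the incoming velocity has $(v,s)\le0$. We have $\E z>5/4$, $\E z^2=2$ and $1-\sqrt{1-\alpha^2}\le\alpha^2$. Hence the conditional means of the jumps satisfy
$$\E\,\delta(x,v)\le-\tfrac54r+\alpha^2D|\Pi v|,\qquad
\E\,\delta|v|^2\le2+\alpha^2n-\alpha^2|\Pi v|^2 .$$
Since $\alpha\le\alpha_0$,
$$\E\,\delta\Psi\le-\frac r2+\alpha^2\Big(D|\Pi v|-\frac r4|\Pi v|^2\Big)\le-\frac r2+\frac{\alpha^2D^2}{r}\le-\frac r4 .$$
Put $a_j=\E e^{-t_j/\tau_0}$. Summing over the reflections and using $\Psi\ge0$, we get
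$$\sum_{j\ge1}a_j\le\frac4r\,\E\Psi(x^0,v).$$
Thus $t_j\to\infty$. In the short step $a_j=\mathbf P(t_j<T)$, and the right side equals $n+8D^2/r^2$. This bounds $\E N$.

Now let $\alpha=\alpha_0$. Given the past, the velocity of the $j$th flight has a density $q_j\le\alpha^{-n}$. From a given point, only a null set of directions leads to other nonsmooth points. At a smooth point every velocity with $(v,s)>0$ enters $Q$. So the step is almost surely well defined.

Let $x_j$ be the starting point of the $j$th flight, $S=T-t_N$, and $A=\sum_{j\ge0}a_j=1+\E N$. The joint density of $(N,S,x^1)$ at $(j,u,y)$, for $y\in Q$, is
$$\E\left[\tau_0^{-1}e^{-(t_j+u)/\tau_0}\,u^{-n}q_j\Big(\frac{y-x_j}{u}\Big)\right]\le a_j\tau_0^{-1}e^{-u/\tau_0}(\alpha u)^{-n}.$$
Compare it with the probability density $(a_j/A)\,\tau_0^{-1}e^{-u/\tau_0}/\Vol(Q)$, whose last marginal is $\lambda$. Passing to a marginal does not increase relative entropy, so
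$$H(\mathrm{law\ of\ }x^1)\le\log\big(A\,\Vol(Q)\,\alpha^{-n}\big)+n\,\E\log(1/S).$$
The density of $S$ is at most $\sum_ja_j/\tau_0=A/\tau_0$. Therefore $\E\log(1/S)\le1+\log(A/\tau_0)$. Together with $\Vol(Q)\le D^n$ this gives the claim. $\Box$

\medskip
Write $(X_t,V_t)$ for the position and the velocity at time $t$.

\begin{lemma}
Let $0\le\alpha\le\alpha_0$ and $\tau>0$. If $(X_0,V_0)\sim\lambda\otimes\gamma$, then the trajectory almost surely avoids nonsmooth points, and $(X_T,V_T)\sim\lambda\otimes\gamma$.
\end{lemma}

\textit{Proof.} Let $\mu_+$ and $\mu_-$ be the restrictions of $|(v,s)|\,dS(x)\,\gamma(dv)$ to outgoing and to incoming boundary states. Both measures are finite.

For fixed $v$, parametrize the chords parallel to $v$ by the projection of $Q$ onto $v^\perp$. This shows that free flight carries $\mu_+$ to $\mu_-$. It also shows that integrating along the chords and then against $\mu_+$ is integrating against $dx\,\gamma(dv)$.

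Under $\mu_\pm$, at each $x$, the normal speed is Rayleigh and the tangential velocity is an independent standard Gaussian. Hence (\ref{refl}) carries $\mu_-$ to $\mu_+$. So $\mu_+$ is invariant from one reflection to the next, and nonsmooth points are almost surely avoided.

For bounded $F$, let $h(x,v)$ be the mean of $F(X_T,V_T)$ for the start $(x,v)$. Along a chord, $\tau\dot h=h-F$ almost everywhere. At its end, $h$ equals its own average after the reflection. Integrating over all chords,
$$\int(h-F)\,dx\,\gamma(dv)=\tau\Big(\int h\,d\mu_--\int h\,d\mu_+\Big)=0.\qquad\Box$$

\begin{lemma}
Let a long step take a law $\rho$ with $H(\rho)<\infty$ to $\rho'$. Then $H(\rho')\le H(\rho)$, and
\begin{gather}
r\,\E N\le\tau\big(2n+4H(\rho)\big)+D\sqrt{2H(\rho)},\label{count}\\
3H(\rho')\le2H(\rho)+\frac{W(\rho,\lambda)^2}{2\tau^2}.\label{decay}
\end{gather}
\end{lemma}

\textit{Proof.} Write $(X,V)=(X_T,V_T)$. Let $H_v$ be the mean relative entropy of the law of $V$ given $X$ with respect to $\gamma$. By Lemma~2, data processing and the chain rule,
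\begin{equation}\label{chain}
H(\rho')+H_v\le H(\rho).
\end{equation}
Apply (\ref{gibbs}) conditionally on $X$, first to $|v|^2/4$ and then to linear functions of $v$. This gives
$$\E|V|^2\le2n+4H_v,\qquad\E\,|\E(V|X)|^2\le2H_v .$$
Since $T$ is exponential and independent of the motion, $\E\int_0^TF(X_t,V_t)\,dt=\tau\E F(X,V)$ for nonnegative or integrable $F$.

With $\alpha=0$, a reflection adds $(z-(v,s))s$ to the velocity. So $(X_t,V_t)$, read as a scalar product, drops by at least $rz$. Between reflections it grows at rate $|V_t|^2$, and its initial mean is zero. Each $z$ is independent of the event that its reflection occurs before $T$, and $\E z\ge1$. Therefore
$$r\,\E N\le\tau\E|V|^2-\E(X,V),$$
and (\ref{count}) follows.

Next let $\varphi$ be any smooth convex function with gradient in $\overline Q$, and put $u(x)=|x|^2/2-\varphi(x)$. On the boundary, convexity of $Q$ gives $(\nabla u(x),s)=(x-\nabla\varphi(x),s)\le0$. A reflection adds a positive multiple of $s$ to $v$. Hence all jumps of $\frac{d}{dt}u(X_t)=(\nabla u(X_t),V_t)$ are nonpositive. The initial mean of this quantity is zero, so
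$$\E u(X)-\E u(X_0)=\tau\E(\nabla u(X),V)\le\tau^2\,\E\big[|V|^2-(\nabla^2\varphi(X)V,V)\big].$$
That is,
\begin{equation}\label{virial}
\E\big[(\nabla^2\varphi(X)V,V)-|V|^2\big]\le\tau^{-2}\int u\,d(\rho-\rho').
\end{equation}
The same holds for every convex $\varphi$ on $\R^n$ with subgradients in $\overline Q$, where $\nabla^2\varphi$ is the Alexandrov Hessian. Indeed, mollifications of $\varphi$ have gradients in $\overline Q$ and converge uniformly. Their Hessians are nonnegative and converge almost everywhere. Since $\rho'$ has a density, Fatou's lemma applies.

By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vil}, there is such a $\varphi$ whose gradient transports $\rho'$ optimally to $\lambda$, and $\det\nabla^2\varphi=d\rho'/d\lambda$ holds $\rho'$-almost everywhere. Let $\varphi^*$ be its Legendre transform. Then
$$u(x)+|y|^2/2-\varphi^*(y)\le|x-y|^2/2,$$
with equality at $y=\nabla\varphi(x)$. Integrating against optimal couplings, we get
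$$\int u\,d(\rho-\rho')\le\tfrac12W(\rho,\lambda)^2-\tfrac12W(\rho',\lambda)^2\le\tfrac12W(\rho,\lambda)^2 .$$
Finally apply (\ref{gibbs}), conditionally on $X$, to $F(v)=\frac12\big(|v|^2-(\nabla^2\varphi(X)v,v)\big)$. Here $\int e^Fd\gamma=(\det\nabla^2\varphi(X))^{-1/2}$, so
$$H(\rho')=\E\log\det\nabla^2\varphi(X)\le2H_v+\E\big[(\nabla^2\varphi(X)V,V)-|V|^2\big].$$
With (\ref{chain}) and (\ref{virial}) this gives (\ref{decay}). $\Box$

\medskip
The next lemma collects two consequences of the Poincar\'e inequality, obtained by known methods.

\begin{lemma}
(a) $\Lambda^2\le CD\sqrt{C_P}$.

(b) If $\rho\le e^k\lambda$ with $k\ge1$, then $W(\rho,\lambda)^2\le CkC_PH(\rho)$.
\end{lemma}

\textit{Proof.} (a) By \cite[Corollary 5.1]{BGL}, some coupling of $\rho$ and $\lambda$ satisfies
$$\E\min\big\{|x-y|^2/C_P,\ |x-y|/\sqrt{C_P}\big\}\le CH(\rho).$$
Both $|x-y|$ and $\sqrt{C_P}$ are at most $D$. So the minimum is at least $|x-y|^2/(D\sqrt{C_P})$.

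(b) We follow Otto and Villani \cite{OV}. For $0\le f\le e^k$ we have $f\log f-f+1\le Ck(\sqrt f-1)^2$. For a density $f$ with respect to $\lambda$,
$$\int(\sqrt f-1)^2d\lambda\le2\Var_\lambda\sqrt f\le C_PJ(f),\qquad J(f)=\int\frac{|\nabla f|^2}{f}\,d\lambda .$$
So $H\le BJ$ for all densities bounded by $e^k$, where $B=CkC_P$. The Neumann heat flow in $Q$ preserves this bound on the density and converges to $\lambda$. Along it $\dot H=-J$, and the Wasserstein speed is at most $\sqrt J\le-\sqrt B\,\dot H/\sqrt H$. Integration gives $W\le2\sqrt{BH(\rho)}$. $\Box$

\medskip
\textit{Proof of Theorem 1.} Suppose the long steps start from a law of entropy at most $H_0$. Since $\tau\ge\Lambda$, (\ref{decay}) shows that every step multiplies the entropy by at most $5/6$. After $m_0=\lceil6\log(1+H_0/\varepsilon^2)\rceil$ steps it is at most $\varepsilon^2$. By Pinsker's inequality, the total variation distance is then at most $\varepsilon$. Summing (\ref{count}), the expected number of calls in these steps is at most
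\begin{equation}\label{total}
C\Big(m_0+\frac\tau r\,(nm_0+H_0)+\frac Dr\sqrt{H_0}\Big).
\end{equation}
By Lemma~1, the short step costs $O(n+D^2/r^2)$ calls and gives $H_0=Cn\log(nD/r)$. It remains to use $\tau\ge r$ and $(D/r)\sqrt{H_0}\le D^2/r^2+H_0$. The last assertion is Lemma~4(a). $\Box$

\subsection{A cold start in isotropic position}

The body is \emph{isotropic} if $\lambda$ has mean $b=0$ and covariance $\Sigma=I$. We allow errors. Assume that, for a known number $\Delta\le n$,
\begin{equation}\label{iso}
|b|\le\tfrac12,\qquad\tfrac12I\preceq\Sigma\preceq2I,\qquad\|\Sigma-I\|_F^2\le\Delta ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The last condition with $\Delta=n$ follows from the second. An isotropic body lies between the centered balls of radii $1$ and $n+1$ \cite{KLS}. So under (\ref{iso}), $Q$ contains the ball of radius $1/5$ about the origin, and $D\le5n$.

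\begin{theorem}
Let a convex body $Q$ satisfy (\ref{iso}), and let $0<\varepsilon<1/2$. A point whose law is within $\varepsilon$ of $\lambda$ in total variation can be generated with an expected number of BO calls at most
$$Cn\,\big(n^{1/8}+\Delta^{1/6}\big)\log^2(n/\varepsilon).$$
This is $O(n^{9/8}\log^2(n/\varepsilon))$ for isotropic $Q$, and $O(n^{7/6}\log^2(n/\varepsilon))$ in all cases covered by (\ref{iso}).
\end{theorem}

It suffices to reach the error $6\varepsilon$, and we may assume $\varepsilon\le\min\{1/n,1/12\}$. Put
$$L=\log(n/\varepsilon),\qquad\kappa=n^{1/8}+\Delta^{1/6},\qquad\sigma=4\kappa\sqrt L .$$
If $L>cn$, then Theorem~1 with $\tau=Cn$ already gives $O(n^2L)=O(nL^2)$ calls. So assume $L\le cn$, with $c$ small. In particular $n$ is large.

\medskip
{\bf Cold start algorithm.}
\begin{enumerate}
\item Draw $y\sim N(0,(\sigma^2+1)I)$. If $|y|^2>\frac32n\sigma^2$, return the origin.
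\item Form the convex body
$$Q_y=\{(x,w)\in Q\times\R^n:\ |x-y|^2+|w|^2<2n\sigma^2\}.$$
Start uniformly in the ball of radius $1/5$ about the origin of $\R^{2n}$. Make $\lceil CL\rceil$ long steps in $Q_y$ with $\tau=C\sigma$.
\item Discard $w$. From the remaining point $x$, make $\lceil CL\rceil$ long steps in $Q$ with $\tau=C(\kappa+L)$. Return the end point.
\end{enumerate}

The starting ball lies in $Q_y$, since $(\sqrt2-\sqrt{3/2})\sqrt n\,\sigma>1/5$. A BO call for $Q_y$ needs one call for $Q$ and the solution of a quadratic equation.

The idea is the following. For $X\sim\lambda$ and an independent $G\sim\gamma$, the law of $X+\sigma G$ is close to the Gaussian law of $y$, because their first two moments nearly agree. Stage~2 approximately samples $X$ given $X+\sigma G=y$. Its output is close to a law with density $e^{\widetilde O(\kappa^2)}$. By Lemma~4(b), trajectories of duration $\widetilde O(\kappa)$ then finish the job.

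\begin{lemma}
For $y$ accepted at stage 1, the constant $\Lambda$ of $Q_y$ is at most $C\sigma$.
\end{lemma}

\textit{Proof.} Let $R^2=2n\sigma^2$ and $\ell(x)=(R^2-|x-y|^2)^{1/2}$. A uniform point of $Q_y$ is $(x,\ell(x)\omega)$, with $x$ and $\omega$ independent. Here $\omega$ is uniform in the unit ball. The law $\nu_y$ of $x$ has density proportional to $e^{-U}$ on the convex set $Q\cap\{|x-y|<R\}$, where $U=-n\log\ell$.

The point $P(x)=(x-y,\ell(x))$ lies on the sphere of radius $R$. Take $x,x'$ and $t\in(0,1)$. Put $x_t=tx+(1-t)x'$ and $\bar\ell=t\ell(x)+(1-t)\ell(x')$. Computing $|tP(x)+(1-t)P(x')|^2$ in two ways, we get
$$\ell(x_t)^2=\bar\ell^{\,2}+t(1-t)|P(x)-P(x')|^2 .$$
Now use $\ell(x_t)\le R$ and $\bar\ell\ge\ell(x)^t\ell(x')^{1-t}$. This gives
$$tU(x)+(1-t)U(x')-U(x_t)\ge t(1-t)\,c_1(x,x'),\qquad c_1=\frac{|P(x)-P(x')|^2}{4\sigma^2}.$$

We turn this into a transport inequality as in \cite{BL}. Let $f,g$ be bounded and continuous, with $g(x')-f(x)\le c_1(x,x')$. The Pr\'ekopa--Leindler inequality gives
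$$\Big(\int e^{-(1-t)f}d\nu_y\Big)^t\Big(\int e^{tg}d\nu_y\Big)^{1-t}\le1 .$$
Letting $t\to1$, we obtain $\log\int e^gd\nu_y\le\int f\,d\nu_y$. By (\ref{gibbs}) and Kantorovich duality, the optimal $c_1$-cost between any $\rho$ and $\nu_y$ is at most $H(\rho|\nu_y)$.

The uniform law on the unit ball has logarithmic Sobolev constant $O(1/n)$ \cite{BL}. By \cite{OV}, it satisfies the same transport inequality with the cost $c_2=cn|\omega-\omega'|^2$. Such inequalities pass to products, with the sum of the costs \cite{Tal}. Finally,
$$|x-x'|^2+|\ell(x)\omega-\ell(x')\omega'|^2\le2|P(x)-P(x')|^2+2R^2|\omega-\omega'|^2,$$
which is at most $C\sigma^2(c_1+c_2)$. $\Box$

\medskip
Let $p$ be the law of $X+\sigma G$, and let $q=N(0,(\sigma^2+1)I)$.

\begin{lemma}
Put $k=C(L+\kappa^2/L)$, with $C$ large enough. For every Borel set $A$, the inequality $p(A)\le e^{-k}$ implies $q(A)<\varepsilon$.
\end{lemma}

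\textit{Proof.} A \emph{Stein kernel} of a centered vector $Z$ is a matrix function $K$ with $\E(Z,f(Z))=\E\langle K(Z),\nabla f(Z)\rangle$ for all smooth test fields $f$. We use two facts.
\begin{itemize}
\item If $Z$ has a density and Poincar\'e constant $C_P$, then it has a Stein kernel with $\E\|K\|_F^2\le C_P\E|Z|^2$ \cite{CFP}.
\item For any Stein kernel, $W(Z,\gamma)^2\le\E\|K-I\|_F^2$ \cite{LNP}.
\end{itemize}

Let $K$ be the kernel from the first fact for $Z=X-b$. Then $\E K=\Sigma$ and $\E\|K\|_F^2\le2nC_P$. Put $\theta^2=\sigma^2/2$ and $Y=Z+\theta G$. Gaussian integration by parts shows that $\theta^2I+\E(K|Y)$ is a Stein kernel of $Y$.

For $h\in L^2$, the gradient of $z\mapsto\E h(z+\theta G)$ is $\theta^{-1}\E[G\,h(z+\theta G)]$. Its squared norm is at most $\theta^{-2}\Var\,h(z+\theta G)$. By the Poincar\'e inequality,
$$\Var\,\E(h(Y)|Z)\le C_P\theta^{-2}\,\Var\,h(Y).$$
The adjoint operator has the same norm. So $\Var\,\E(f(Z)|Y)\le C_P\theta^{-2}\Var f(Z)$ for all $f$. Applying this to the entries of $K$,
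$$\E\|\E(K|Y)-I\|_F^2\le\Delta+2nC_P^2\theta^{-2}.$$
Let $p_0$ be the law of $X+\theta G$ and $q_0=N(0,(\theta^2+1)I)$. Apply the second fact to $Y/\sqrt{\theta^2+1}$, and use $|b|\le1/2$ and $C_P\le CL$. We get
$$\frac{W(p_0,q_0)^2}{\sigma^2}\le C\Big(\frac1{\sigma^2}+\frac\Delta{\sigma^4}+\frac{nL^2}{\sigma^6}\Big)\le C\Big(1+\frac{\kappa^2}{L}\Big).$$
The last step uses $\Delta\le\kappa^6$ and $n\le\kappa^8$.

Now suppose $q(A)\ge\varepsilon$. Let $a(y)=\mathbf P(y+\theta G\in A)$, so that $p(A)=\int a\,dp_0$ and $q(A)=\int a\,dq_0$. The set $B=\{a\ge\varepsilon/2\}$ has $q_0(B)\ge\varepsilon/2$. Talagrand's inequality \cite{Tal} gives
$$W(q_0(\cdot|B),q_0)^2\le2(\theta^2+1)\log(2/\varepsilon).$$
So we can couple $y\sim p_0$ with a point $y'\in B$ in such a way that $\E|y-y'|^2\le C\theta^2(L+\kappa^2/L)$.

The Cauchy--Schwarz inequality for two shifted Gaussians gives $a(y')^2\le a(y)\,e^{|y-y'|^2/\theta^2}$. By Jensen's inequality,
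$$p(A)\ge(\varepsilon/2)^2\exp\big(-\E|y-y'|^2/\theta^2\big)>e^{-k}.\qquad\Box$$

\textit{Proof of Theorem 2.} Since $L\le cn$, $\kappa^2\le4n^{1/3}$ and $n$ is large, we have $k+2\le n/32$. We use the chi-square bound
$$\mathbf P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8},\qquad0<t\le1 .$$
It shows in particular that stage 1 rejects $y$ with probability at most $\varepsilon$.

\emph{The target of stage 2 is warm on average.} Let $\lambda_y$ be the law of $X$ given $X+\sigma G=y$, so that $\int\lambda_y\,p(dy)=\lambda$. Put $\zeta=|x-y|^2/(n\sigma^2)-1$. The densities of $\lambda_y$ and $\nu_y$ on $Q$ are proportional to $e^{-n\zeta/2}$ and $(1-\zeta)_+^{n/2}$. Hence
$$\frac{d\nu_y}{d\lambda_y}=\frac{\beta}{\int\beta\,d\lambda_y},\qquad\beta=\big[(1-\zeta)_+e^\zeta\big]^{n/2}\le1 .$$
Let $t=\sqrt{8(k+2)/n}\le1/2$. Where $|\zeta|\le t$, we have $\beta\ge e^{-nt^2/2}=e^{-4(k+2)}$. Consider the sets
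$$A_1=\{y:\ dq/dp>e^k\},\qquad A_2=\{y:\ \lambda_y(|\zeta|>t)>1/2\}.$$
Clearly $p(A_1)\le e^{-k}$. Under $p(dy)\lambda_y(dx)$ the variable $n(1+\zeta)$ is $\chi^2_n$, so $p(A_2)\le4e^{-k-2}\le e^{-k}$. By Lemma~6, both sets have $q$-measure less than $\varepsilon$.

Let $\Gamma$ be the set of accepted $y$ outside $A_1\cup A_2$. Then $q(\Gamma)\ge1-3\varepsilon\ge3/4$. On $\Gamma$ we have $\nu_y\le2e^{4(k+2)}\lambda_y$ and $dq/dp\le e^k$. Therefore
$$\rho^*:=\int\nu_y\,q(dy|\Gamma)\le e^{k'}\lambda,\qquad k'=5k+10 .$$

\emph{Stage 2.} The body $Q_y$ has dimension $2n$, contains a ball of radius $1/5$, and has diameter $O(\sqrt n\,\sigma)$. The initial entropy is $O(nL)$. By Lemma~5 and the proof of Theorem~1, the output $x$ is within $\varepsilon$ of $\nu_y$. By (\ref{total}), the expected cost is $O(n\sigma L)$.

Let $\rho$ be the law of $x$ given that $y$ is accepted. It is within $4\varepsilon$ of $\rho^*$.

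\emph{Accuracy of stage 3.} By Lemma~2, all iterates of $\rho^*$ are bounded by $e^{k'}\lambda$. Since $k'C_P\le C(L^2+\kappa^2)$, Lemma~4(b) shows that they all satisfy $W^2\le\tau^2H$. By (\ref{decay}), their entropy falls by the factor $5/6$ at every step, starting from at most $k'$. So $CL$ steps bring $\rho^*$ within $\varepsilon$ of $\lambda$, and $\rho$ within $5\varepsilon$. With the rejection at stage 1, the total error is at most $6\varepsilon$.

\emph{Cost of stage 3.} We bound $H(\rho)$. Stage 2 starts from a Lebesgue density at most $e^{CnL}$, and Lemma~2 shows that this bound persists. Integrating over $w$ and using $\Vol(Q)\le(5n)^n$, we find that $f=d\rho/d\lambda\le e^{CnL}$.

The set $E=\{f>2e^{k'}\}$ satisfies
$$\rho(E)\le4\varepsilon+e^{k'}\lambda(E)\le4\varepsilon+\rho(E)/2 .$$
So $\rho(E)\le8\varepsilon\le8/n$. Hence
$$H(\rho)\le k'+1+\rho(E)\,CnL\le Ck .$$
Entropy does not increase along the walk, and $k\le n$. By (\ref{count}), each step of stage 3 costs on average
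$$O(\tau n+n\sqrt k)=O(n(\kappa+L))$$
calls. The two stages together cost $O(n\kappa L^2)$. $\Box$

\section{Discussion}

\subsection{Choice of $\tau$ and the cap on reflections}

The speed is about $\sqrt n$, so a long step has length about $\tau\sqrt n$. In equilibrium, (\ref{count}) gives at most $2n\tau/r$ reflections per step on average. For $\tau$ of order $r$, this agrees with the empirical cap of $10n$ reflections in \cite{GP}. RBW needs no cap. If a deterministic budget is wanted, the whole run can be stopped at $1/\delta$ times the bound on its mean cost. This adds at most $\delta$ to the error.

The short step is needed only once. To get a time-homogeneous chain, put one before every long step. It preserves $\lambda$ by Lemma~2, so it cannot increase the entropy. For $\tau\ge\Lambda$, the resulting kernel $\mathbf P$ is uniformly ergodic:
$$\sup_{x\in Q}\|\mathbf P^m(x,\cdot)-\lambda\|_{TV}\le C\sqrt{n\log(nD/r)}\,(5/6)^{m/2}.$$

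\subsection{Boundary oracle and normals}

For a polytope with $M$ facets, a BO call takes $O(Mn)$ operations, as does a membership test or a step of HR. The rest of a reflection takes $O(n)$ operations. For such bodies, counts of calls and of membership queries can be compared directly.

For a general body, a normal has to be estimated from roughly $n$ membership queries. With that charge Theorem~2 would give the exponent $17/8$, still below $5/2$. We have not analyzed approximate normals or finite precision, so we claim no bound in the membership model.

\subsection{Preliminary transformation of $Q$}

Every convex body has an affine image with $D/r\le2n$, by John's theorem. There Theorem~1 gives $O(n^2\log(n/\varepsilon))$ calls from any point. The bound of \cite{LV} for HR in the same position is $O(n^5\log(D/d\varepsilon))$.

Neither theorem includes the cost of finding the transformation. The first two conditions in (\ref{iso}) are exactly the guarantee of the rounding algorithm of \cite{LPST}. The exponent $9/8$ needs the finer accuracy $\Delta\le n^{3/4}$. We do not know whether it can be lowered to $1$, or whether the term $D^2/r^2$ in Theorem~1 is necessary.

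\section{Test sets}

\subsection{Convex cone}

Let $Q$ be a convex cone with apex at the origin that contains the unit ball centered at $e$. Then $(s,e)\ge1$ for all internal normals. Start at any point with $v_0\sim\gamma$, take $\alpha=0$, and let the trajectory run forever. Stop counting if it meets a nonsmooth point.

After $j$ reflections,
$$(v,e)\ge(v_0,e)+\sum_{i\le j}z_i,\qquad|v|^2\le|v_0|^2+\sum_{i\le j}z_i^2 .$$
Let $\mu=\E\min\{N,j\}$. Wald's identity gives $\mu\le|e|\sqrt{n+2\mu}$. Letting $j\to\infty$,
$$\E N\le|e|\sqrt n+2|e|^2 .$$
The bound is independent of the starting point and of the number of faces. For the orthant it is $3n$, against $n$ for specular reflection \cite{GP}. For a narrow plane angle it is worse than the specular bound, which is linear in $|e|$.

\subsection{Focusing corner}

For $0<a<1/10$, take the parabolic arc
$$x_2^2=4a(x_1+a),\qquad0\le x_2\le2a,$$
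and the unit disc centered at $(3,1)$. Let $Q$ be the interior of their convex hull. Then $r=1$ and $D<5$. The focus of the arc is the origin.

A specular ray from the origin with polar angle in $(\pi/2,\pi)$ leaves the arc horizontally, at a height below $2a$. It meets the lower right quarter of the circle at an angle $O(\sqrt a)$. It keeps this angle along that quarter, so it makes at least $c/\sqrt a$ reflections within length $6$.

By continuity, the same holds for a fifth of all directions from interior points close enough to the origin. Thus the mean cost of an uncapped specular step with mean length $D$ is not bounded by any function of $n$ and $D/r$. For RBW on these bodies, Theorem~1 gives $O(\log(1/\varepsilon))$ calls, uniformly in $a$ and $x^0$.

\subsection{Cube and simplex}

The uniform law on $(-1,1)^n$ is a $1$-Lipschitz image of $\gamma$, so $\Lambda\le\sqrt2$. Also $D^2/r^2=4n$. With $\tau=2$, RBW samples the cube from any point in $O(n\log(n/\varepsilon))$ calls.

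For the regular simplex in isotropic position, $r\ge1$, $D=O(n)$ and $\Lambda=\widetilde O(\sqrt n)$. From any point, RBW needs $O(n^2)+\widetilde O(n^{3/2})$ calls. The algorithm of Theorem~2 needs $\widetilde O(n^{9/8})$ calls. Neither method uses the explicit form of the body.

\section{Applications}

Starts near the boundary arise whenever the body changes during a computation. In a randomized cutting plane method, for instance, the new cut may pass arbitrarily close to the current sample. Theorem~1 allows the walk to continue from that sample, given only bounds on the diameter and the inradius. Theorem~2 provides the first sample of a rounded body, which warm-start methods such as \cite{LPST} take as their input.

\end{document}
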